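# Learning Single-Occurrence Regular Expressions with Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-occurrence regular expressions with interleaving (SOIREs) combine sequence, choice, repetition and concurrency, and mention each letter at most once. They are a common target in schema inference, but existing learners either handle subclasses or come without guarantees. We show that the full class is PAC learnable in polynomial time with membership queries, under every distribution and for every nesting of the operators. Two lower bounds complement this result. Without queries, SOIREs are as hard to learn as Boolean formulas. If the inclusive choice of process trees is added, then even with queries they are as hard to learn as CNF formulas.

## 1 Introduction

Schema inference and process discovery both start from example words and look for a description of the system behind them. Such descriptions typically mention each symbol once. For instance, Li et al. [20] report that 93% of about 500,000 expressions taken from Relax NG schemas are SOIREs.

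Without interleaving, a single-occurrence expression is determined by its first letters, its last letters, which letters may follow each other, and whether it accepts the empty word. Efficient learners exploit this [6,11]. Interleaving brings two difficulties. First, automata become large: $a_1\&\cdots\&a_n$ needs $2^n$ states, even with nondeterminism. Second, interleaving inside a repetition is ambiguous, so an example does not show where one iteration ends and the next begins. To our knowledge, it has been open whether the full class can be learned in polynomial time, with or without queries.

In this paper, we answer both questions. For expressions over $n$ letters, we contribute:

- A polynomial-time PAC learner with membership queries for all SOIREs, which reaches error $\eta$ with probability $1-\delta$ from $O((n^4+\log(1/\delta))/\eta)$ examples (Theorem 1);
- A proof that the queries are necessary, under standard cryptographic assumptions (Theorem 2);
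- A proof that one more operator, inclusive choice, makes the problem as hard as learning CNF formulas with queries (Theorem 3).

The learner is improper: its hypotheses can be evaluated in polynomial time but are not SOIREs. The lower bounds also apply to improper learners.

Section 2 discusses related work and Section 3 fixes notation. Section 4 defines the learner, and Section 5 explains and analyses it. Section 6 proves the lower bounds and Section 7 concludes.

## 2 Related Work

Ciucanu and Staworko [8] learn a class of unordered expressions without concatenation. Li et al. [20] introduce SOIREs together with a heuristic learner. Ye et al. [25] note that this learner reaches only a subclass, and propose a gradient-based method, which has no learning guarantee. For the closely related process trees, identification is guaranteed for subclasses that restrict loops and silent steps, provided that the sample is suitably complete [18,19]. We restrict neither the expression nor the distribution.

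Angluin's algorithm [1] is polynomial in the size of the minimal automaton, and thus exponential for SOIREs. Compositional methods [15,17] learn a parallel composition of automata, and we share with them the idea of joining alphabets when an independence assumption is refuted. They decompose only at the top level, whereas in a SOIRE interleaving and repetition alternate to any depth. Learners for pomset automata [13] need a teacher that answers queries about partial orders, and learners for sound negotiations [22] are told which processes take part in each action. Our learner sees only words.

Unrestricted regular expressions are hard to learn even with queries [5]. Shuffle ideals have been studied with and without queries [2,21]; they are a different class, in which letters may repeat.

We use several known ideas. Reaching a subexpression through a fixed context goes back to the learning of read-once formulas [3]. Lemma 1 adapts the description by order and co-occurrence constraints that Colazzo, Ghelli and Sartiani [9] give for expressions that repeat only single letters. The affine hulls in our hypotheses are an instance of the closure algorithm [14].

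## 3 Preliminaries

*Words.* For a word $w$ and a set $\Gamma$ of letters, $w_\Gamma$ is the projection of $w$ on $\Gamma$, and $w-\Gamma$ is $w$ with $\Gamma$ erased. The word $w$ *meets* $\Gamma$ if $w_\Gamma$ is not the empty word $\varepsilon$. A *factor* is contiguous, while a *subword* need not be. We call $(a,b)$ a *pair of* $w$ if $ab$ is a subword of $w$. A non-empty word of a language is *prime* if it is not a product of two non-empty words of that language.

*Expressions.* A SOIRE is built from distinct letters by concatenation $r\cdot s$, choice $r\mid s$, interleaving $r\,\&\,s$, option $r?$ and repetition $r^+$. Here $L(r\,\&\,s)$ consists of all shuffles of a word of $L(r)$ with a word of $L(s)$, and $r^*$ abbreviates $(r^+)?$.

A *node* $v$ is a subexpression. It has alphabet $\Sigma_v$, we write $w_v$ for $w_{\Sigma_v}$, and $w$ meets $v$ if it meets $\Sigma_v$. The node is *nullable* if $\varepsilon\in L(v)$. A node $K^+$ is a *loop* with *body* $K$.

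*Runs.* We use the standard series-parallel semantics [12], in which a *run* is a partial order of letter occurrences.

- A run of a letter is one occurrence.
- A run of $r\mid s$ is a run of $r$ or of $s$, and a run of $r?$ is a run of $r$ or empty.
- A run of $r\,\&\,s$ is the disjoint union of a run of each. For $r\cdot s$, the first is placed wholly below the second.
- A run of $K^+$ consists of one or more runs of $K$, its *iterations*, each wholly below the next.

Then $L(r)$ is the set of linearisations of runs of $r$. The runs of a node that are used in building a run of $r$ are its *executions*. An occurrence outside an execution is below all of it, above all of it, or incomparable with all of it. Two executions of the same node lie in different iterations of one execution of some loop.

*Conflicts and needs.* A pair $(a,b)$ is a *conflict* if $a=b$, or the lowest common ancestor of $a$ and $b$ is a choice, or it is a concatenation with $a$ on the right. The lowest loop containing both letters *owns* the conflict. A letter *needs* a node $v$ if $v$ is a non-nullable child of a $\cdot$ or $\&$ node and the letter lies in the other child. The following facts are immediate by induction.

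- **(F1)** If $w\in L(r)^*$, then $w_v\in L(v)^*$ for every node $v$.
- **(F2)** If $w\in L(r)^*$ contains a letter that needs $v$, then $w$ meets $v$.
- **(F3)** No word of the body of a loop $\lambda$ has a pair owned by $\lambda$. Hence, every factorisation into words of the body separates any two occurrences that form such a pair.

*Learning.* A PAC learner receives the alphabet and labelled words drawn from an unknown distribution. With probability $1-\delta$, it must return a hypothesis with error at most $\eta$ that can be evaluated in polynomial time. A *membership query* asks for the label of a chosen word. Running time may depend polynomially on the length of the longest example.

## 4 A Learner for SOIREs

The core of the learner is a recursive procedure $\mathrm{Fit}(M,S)$. It has a membership oracle for $M=L(r)\setminus\{\varepsilon\}$, where $r$ is an unknown loop. It also has a finite set $S$ of non-empty words that is closed under non-empty factors. It returns a language $H$ with $H\cap S=M\cap S$.

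If $S\cap M$ is empty, Fit returns $\emptyset$. Otherwise, let $\Sigma$ be the set of letters occurring in $S\cap M$, and let $n=|\Sigma|$. Words with other letters are removed from $S$ and rejected by $H$.

**Definition 1 (Peeling).** Let $N$ be a language with a membership oracle, and let $z\in N$. Choose a position $i$ and occurrences $c,e,f$ in $z$, located so that $i\le c\le e<f$.

Call an occurrence *movable* if it differs from $c$ and $e$, stands at or after position $i$ and before $f$, and moving it to directly after $f$ gives a word of $N$. While there is a movable occurrence, move the rightmost one. Then remove a factor that contains $c$ and ends before $f$. If the remainder is in $N$, this is a *peel* of $z$. A *mirror peel* is defined in the same way, with left and right exchanged.

To *reduce* a word of $N$ with one marked occurrence, apply peels, mirror peels and deletions of non-empty factors for as long as one of them leaves a word of $N$ that retains the mark.

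**Definition 2 (Phase 1).** Initially, $P$ is the set of primes of $M$ in $S$. Throughout, $E$ is the set of pairs of words of $P$.

To *offer* a word, test whether it is in $M$, and if so split it into primes. If one of these has a pair outside $E$, add that prime to $P$ and start a new round. A round computes sets $G$, $C$ and $U$ afresh:

1. $G$ consists of all words $uu'$ such that $u$ is removed by a peel, and $u'$ by a mirror peel, of the same word of $P$.
2. For each $g\in G$, with set of letters $\Delta$, and each $z\in P$ that meets $\Delta$:
   - While inserting $g$ somewhere in $z$ gives a word of $M$ with a peel whose remainder $z'$ meets $\Delta$ and satisfies $|z'-\Delta|<|z-\Delta|$, continue with $z'$ in place of $z$.
   - Mark an occurrence of a letter of $\Delta$, reduce the word, and offer the result.
   - Let $x_0$ and $y_0$ be the parts before and after the mark, with $\Delta$ erased. Add to $C$ every $(x,y)$ with $x$ a suffix of $x_0$ and $y$ a prefix of $y_0$.
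3. Consider each word of $M$ obtained by inserting a word of $G$ into a word of $P$, each $u$ removed by a peel of it, each choice of a mark in $u$, and each $(x,y)\in C$ with $xuy\in M$. Reduce $u$ in the language $\{u'\ne\varepsilon : xu'y\in M\}$. Add the result to $U$ if it is shorter than $2n$.
4. Offer $suu't$ for all $u,u'\in U$ and all $s,t$ with $(s,t)\in C$ or $st\in P$.

The phase ends when a round is completed.

Phase 2 maintains a partition of $\Sigma$ into *classes*, and $[a]$ denotes the class of $a$. A word is *admissible* if, for each of its pairs $(a,b)$, the set $[a]\times[b]$ contains a pair of $E$.

**Definition 3 (Violation).** A triple $(w_1,w_2,w_3)$ is a *violation* for classes $\Gamma\ne\Gamma'$ if:

- $E$ has a pair in $\Gamma\times\Gamma'$ or in $\Gamma'\times\Gamma$;
- $w_1$ and $w_2$ are in $M$, and each meets $\Gamma\cup\Gamma'$;
- $w_3-\Gamma'=w_1-\Gamma'$ and $w_3-\Gamma=w_2-\Gamma$;
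- $w_3$ is non-empty, admissible and not in $M$.

**Definition 4 (Phase 2).** Initially, all classes are singletons. To *examine* a triple, test whether it is a violation for some two classes. If so, merge them and start a new round.

In each round, $W$ is the set of words that can be built from $U\cup\Sigma$ by at most 15 operations, where earlier results may be reused. The operations are concatenation, taking a factor, projecting on a class and erasing a class. A round has four steps.

**(T0) Contexts.** For each class $\Gamma$ and each $c\in\Gamma$, take a word of $P$ containing $c$ and delete all its $\Gamma$-letters except one $c$. Call $\Gamma$ *flat* if all these words are in $M$.

If $\Gamma$ is not flat, take a word of $P$ that meets $\Gamma$, and gather its $\Gamma$-letters, in order, at the position of the first. While erasing another class that occurs in it gives a word of $M$, erase that class. Let $x_\Gamma$ and $y_\Gamma$ be the parts before and after the $\Gamma$-letters.

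Let $X$ consist of $S$, $P$ and all words formed or queried in this step.

**(T1) Short words.** For each $(x,y)\in C$, examine $(xu_1y,xu_2y,xu_3y)$ for all $u_1,u_2,u_3\in W$.

Furthermore, for any two words of $W$ with the same projection on every class, transform the first into the second by a shortest sequence of swaps of adjacent letters from different classes. For each swap, from $u$ to $u'$, examine $(xuy,xuy,xu'y)$.

**(T2) Padding.** Do the following for each admissible $w\in X$, position $j_0$ of $w$, context $(x,y)\in C$, class $A$ and word $h\in W\cap A^+$.

For $c\notin A$, choose $\sigma(c)\in W\cap A^*cA^*$ with $x\sigma(c)y\in M$, if there is one. For $a\in A$, put $\sigma(a)=\varepsilon$. Extend $\sigma$ to words letter by letter. For a set $I$ of positions, with corresponding subword $w[I]$, put
$$\mathrm{plain}(I)=x\,w[I]\,y,\qquad \mathrm{pad}(I)=x\,h\,\sigma(w[I])\,h\,y.$$
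Start with $I$ consisting of $j_0$ and the positions of $A$-letters. For each other position $j$ in turn, let $J=I\cup\{j\}$. If $\mathrm{pad}(J)$ is defined, admissible and in $M$, examine
$$(\mathrm{plain}(J),\mathrm{pad}(I),\mathrm{plain}(I))\quad\text{and}\quad(\mathrm{plain}(I),\mathrm{pad}(J),\mathrm{plain}(J)),$$
and replace $I$ by $J$.

**(T3) Deletion.** For each $w\in P$ and any two occurrences $c,d$ in it, delete other occurrences one at a time for as long as some such deletion leaves a word of $M$. Write the result as $sct$, and examine $(sct,sht,st)$ for all $h\in W$.

The phase ends when a round is completed.

**Definition 5 (Hypothesis).** For a flat class, put $H_\Gamma=\Gamma^+$. For any other class, put $H_\Gamma=\mathrm{Fit}(M_\Gamma,S_\Gamma)$, where
$$M_\Gamma=\{u\in\Gamma^+ : x_\Gamma uy_\Gamma\in M\},\qquad S_\Gamma=\{w_\Gamma : w\in S\}\setminus\{\varepsilon\}.$$
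Let $\chi(w)$ be the 0/1 vector that records which classes $w$ meets. Fit returns the set $H$ of all products of one or more words $w\in\Sigma^+$ such that:

- **(H1)** $w$ is admissible;
- **(H2)** for each letter $d$ of $w$, the vector $\chi(w)$ is in the rational affine hull of $\{\chi(w') : w'\in P \text{ contains } d\}$;
- **(H3)** $w_\Gamma\in H_\Gamma$ for each class $\Gamma$ that $w$ meets.

## 5 Motivation & Analysis

We first explain the design with small examples. Then we prove that Fit is consistent, succinct and efficient, which implies learnability.

### 5.1 Motivation

*Primes and pairs (Definition 2).* In $(a\,\&\,b)^+$, swapping the middle letters of $abab$ gives a rejected word, although $a$ and $b$ are concurrent. The swap crosses the border between two iterations. The primes $ab$ and $ba$ lack the pair $(a,a)$, which allows us to disregard this test. In general, admitting only pairs seen in primes gives access to a single iteration.

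*Peeling (Definition 1).* An iteration of an inner loop may be scattered among concurrent letters. A peel moves these aside and extracts the iteration. The learner does not know the right parameters, so it tries all of them. Wrong choices are harmless, because classes are merged only on a violation.

*Classes (Definitions 3 and 4).* The language does not determine the alphabet of a loop: $(a\,\&\,c\,\&\,b^*)^+$ is equivalent to $(a\,\&\,c)^+\,\&\,b^*$. We therefore find one *main class* in each relevant loop, and verify on the sample that the other letters of the loop can be ignored.

*Affine hulls (Definition 5).* Given only the word $a_1\cdots a_n$ of $(a_1\&\cdots\&a_k)?\,\&\,a_{k+1}\&\cdots\&a_n$, finding the optional part means guessing a subset. Instead of recovering such structure, the hypothesis keeps all linear equations that the sample satisfies.

### 5.2 Analysis

Restricting a loop to a set of letters gives, up to $\varepsilon$, the language of a loop or the empty language. We may therefore assume that $r$ has alphabet $\Sigma$.

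**Atoms.** A *cut* of an expression is a set of leaves and loops, called *atoms*, whose alphabets partition its alphabet. A node is *outer* if it is not strictly below an atom. A word is *tame* if, for each of its pairs that is a conflict, both letters lie in the same loop atom.

Whether a pair is allowed in a tame word depends only on the atoms of its letters. Likewise, whether a letter needs a given outer node depends only on its atom.

**Lemma 1.** Fix a cut of any expression $r$. For a non-empty tame word $w$, the following are equivalent:

1. $w\in L(r)$;
2. $w\in L(r)^*$;
3. $w_\alpha\in L(\alpha)^*$ for every atom $\alpha$, and $w$ meets every outer node that one of its letters needs.

*Proof.* Clearly 1 implies 2, which implies 3 by (F1) and (F2). Assume 3. We show, from the atoms upwards, that $w_v\in L(v)$ for every outer node $v$ that $w$ meets.

A loop atom is closed under concatenation, and a leaf atom occurs at most once by tameness. Unary nodes are immediate. At a choice, tameness implies that only one child is met. At a $\cdot$ or $\&$ node, a child that is not met is nullable, and at a $\cdot$ node tameness gives the correct order. ∎

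**Corollary 1.**

(a) *Replacement.* Let $\lambda$ be a loop atom, let $z\in L(r)$, and let $z'$ be tame. If both meet $\lambda$ and $z'-\Sigma_\lambda=z-\Sigma_\lambda$, then $z'\in L(r)$ if and only if $z'_\lambda\in L(\lambda)$.

(b) Let $\lambda$ be the lowest loop strictly above a node $v$. A non-empty word of $L(v)^*$ that has no pair owned by $\lambda$ is in $L(v)$.

For (b), apply Lemma 1 to $v$, cut at its maximal loops and the remaining leaves.

**Peeling.** The next lemma shows that a conflict always gives a peel.

**Lemma 2.** Let $N=L(r)\setminus\{\varepsilon\}$ for any expression $r$, and let $c\le e<f$ be occurrences in $z\in N$. Suppose that a loop $\lambda$ owns $(e,f)$ and contains the letter of $c$.

(a) There is a peel with these occurrences.

(b) If $\lambda$ is an atom of a cut for which $z$ is tame, then there is such a peel that removes a word of $L(\lambda)$.

*Proof.* (a) Take $i=1$, perform the moves, and consider any run of the resulting word. By (F3), $e$ lies in an earlier iteration of $\lambda$ than $f$. The iteration of $c$ is that of $e$ or an earlier one. So $c$ and $e$ are below $f$.

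Every occurrence to the left of $f$ is below $f$. Otherwise, the rightmost exception would be below none of the occurrences between it and $f$, and so would be movable.

The occurrences $c$ and $f$ lie in different iterations of one execution $Y$ of some loop. Let $J$ be the iteration containing $c$; it is wholly below $f$. Suppose that an occurrence outside $J$ stands between two occurrences of $J$. Then it is incomparable with $J$, hence outside $Y$, hence incomparable with $f$. This is impossible, as it stands to the left of $f$. So $J$ is a factor, and removing it leaves a run.

(b) Let $i$ be the first position of a letter of $\Sigma_\lambda$, and call the letters outside $\Sigma_\lambda$ *foreign*. A foreign occurrence between $i$ and $f$ has letters of $\Sigma_\lambda$ on both sides. By tameness, its lowest common ancestor with $\lambda$ is an $\&$ node.

We claim that the moves preserve tameness and the foreign projection. As long as they do, the rightmost foreign occurrence between $i$ and $f$, if there is one, is movable by replacement. The next move therefore takes either that occurrence or a letter of $\Sigma_\lambda$. Both kinds of move preserve the two properties.

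At the end, the factor from position $i$ to $f$ is thus a prefix of the $\Sigma_\lambda$-projection. By (F3), this projection splits between $e$ and $f$ into two words of $L(\lambda)$. The first is a factor containing $c$. Removing it leaves a word of $N$ by replacement. ∎

A reduced word is prime, and none of its unmarked occurrences can be deleted. If $N$ is as in Lemma 2 and has at most $n$ letters, a reduced word is also shorter than $2n$. Indeed, by part (a) with $c=e$, no letter occurs twice in the part up to and including the mark, and the part from the mark onwards is symmetric.

**Phase 1.** From now on, $P$, $E$, $C$ and $U$ have their final values. We fix the cut of $r$ whose atoms are the maximal loops among those that own a pair of $E$, together with the leaves outside these loops.

No loop strictly above an atom owns a pair of $E$. Hence, every word whose pairs are all in $E$ is tame.

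No loop atom $\lambda$ has alphabet $\Sigma$. Otherwise $M=L(\lambda)\setminus\{\varepsilon\}$, so every prime would be a word of its body, and by (F3) it would own no pair of $E$.

**Lemma 3.** Let $\lambda$ be a loop atom.

(a) Some $(x,y)\in C$ contains no letter of $\Sigma_\lambda$ and has the following properties for every $u\in\Sigma_\lambda^+$: all pairs of $xuy$ are in $E$, and $xuy\in M$ if and only if $u\in L(\lambda)$.

(b) For every $c\in\Sigma_\lambda$, the set $U$ contains a word $u_c$ that is reduced in $L(\lambda)\setminus\{\varepsilon\}$ with an occurrence of $c$ marked.

*Proof.* Let $w\in P$ have a pair $(e,f)$ owned by $\lambda$. By Lemma 2(b) and its mirror image, $G$ contains a word $g\in L(\lambda)$ with this pair.

*The context.* Consider step 2 for $g$ and $w$. Suppose that the current word $z$ has an occurrence $c$ of a letter of $\Sigma_\lambda\setminus\Delta$. Take a run of $z$, and insert $g$ directly after the last occurrence of the execution of $\lambda$ that contains $c$. This adds iterations to that execution, so the result is in $M$. Lemma 2(a), with $e$ and $f$ taken inside $g$, gives a peel that removes $c$ and keeps $f$.

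Hence, when the while loop stops, all remaining letters of $\Sigma_\lambda$ are in $\Delta$. The reduced word is prime and was offered, so it is tame. Therefore $x_0uy_0$ is tame for every $u\in\Sigma_\lambda^+$, and $x_0gy_0\in M$ by replacement.

Among the suffixes $x$ of $x_0$ and prefixes $y$ of $y_0$ with $xgy\in M$, choose a pair with $|xy|$ minimal. By replacement, $xuy\in M$ if and only if $u\in L(\lambda)$.

*The words.* Take a word of $P$ containing $c$, and insert $g$ directly after its last letter of $\Sigma_\lambda$. The result is tame and in $M$. By Lemma 2(b), some peel removes a word of $L(\lambda)$ that contains $c$. Step 3 reduces this word in the context $(x,y)$, which proves (b).

*The pairs.* Let $u=u_cu_d$ for $c,d\in\Sigma_\lambda$. First let $xy\neq\varepsilon$. If $xuy$ were a product of two words of $M$, one of them would meet $\lambda$ and omit part of $xy$. Replacing its $\Sigma_\lambda$-letters by $g$ would contradict minimality. So $xuy$ is prime, and by step 4 its pairs are in $E$. Varying $c$ and $d$ gives all required pairs.

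Now let $xy=\varepsilon$. We only need $(c,d)\in E$. By (F3), we can write $w=st$ with $s_\lambda$ and $t_\lambda$ non-empty words of $L(\lambda)$. Then $sut$ is tame and in $M$. If $u=u'u''$ with $su',u''t\in M$, replacement would give $s,t\in M$, although $w$ is prime. So $u$ lies inside one prime factor of the offered word $sut$, and $(c,d)\in E$. ∎

**Soundness of merges.** Phase 2 never joins letters of different atoms.

**Lemma 4.** Throughout Phase 2, every class lies within an atom. Hence, admissible words are tame.

*Proof.* This holds initially. Suppose that it holds when a violation is found, with $\Gamma\subseteq\Sigma_\alpha$ and $\Gamma'\subseteq\Sigma_\beta$ for atoms $\alpha\ne\beta$. As $E$ relates the two classes, the lowest common ancestor of $\alpha$ and $\beta$ is a $\cdot$ or $\&$ node. We verify condition 3 of Lemma 1 for $w_3$, which contradicts $w_3\notin M$.

The projection of $w_3$ on $\beta$ equals that of $w_2$, and its projection on every other atom equals that of $w_1$. By (F1), the first part of the condition holds.

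Suppose that a letter $d$ of $w_3$ needs an outer node $v$ that $w_3$ does not meet. Then $(w_1)_v\in\Gamma'^*$ and $(w_2)_v\in\Gamma^*$. By symmetry, assume $d\notin\Gamma'$. Then $d$ occurs in $w_1$, so $w_1$ meets $v$, and $\beta$ lies in $v$.

If $\alpha$ also lies in $v$, then $d\notin\Gamma$, so $w_2$ meets $v$ as well. By (F1), $L(v)$ has a non-empty word over $\Sigma_\alpha$ and one over $\Sigma_\beta$. By (F2) applied within $v$, both children of the lowest common ancestor of $\alpha$ and $\beta$ are nullable. So is the other child of every $\cdot$ or $\&$ node on the path from there up to $v$. Thus $v$ is nullable, a contradiction.

If $\alpha$ does not lie in $v$, then $w_2$ does not meet $v$. So $d$ does not occur in $w_2$, which forces $d\in\Gamma$. Also, $w_2$ has no letter of $\Gamma'$, so it has a letter of $\Gamma$. That letter needs $v$, as $d$ does, contradicting (F2). ∎

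**Main classes.** We now consider the last round of Phase 2, in which no examined triple is a violation.

**Lemma 5.** Every loop atom $\lambda$ contains a class $A$ such that $W\cap L(\lambda)$ has a word $h\in A^+$ and, for each $c\in\Sigma_\lambda\setminus A$, a word in $A^*cA^*$.

*Proof.* Step (T1), in the context of Lemma 3(a), gives two rules for words of $W$ over $\Sigma_\lambda$.

- *Rearrange:* a word with the same class projections as a word of $L(\lambda)$ is in $L(\lambda)$.
- *Join:* if $[e]\neq[f]$ and $set,sft\in L(\lambda)$, then $seft\in L(\lambda)$.

Each word used below can be built with at most 15 operations, and so is in $W$.

*Case 1: some class $A$ contains both letters of a pair $(e,f)$ owned by $\lambda$.* Let $g=u_eu_f$. Both $g_A\,(g-A)$ and $(g-A)\,g_A$ are in $L(\lambda)$. By (F3), $g_A$ has a prefix $h_1\in L(\lambda)$ containing $e$ and a suffix $h_2\in L(\lambda)$ containing $f$. Put $h=h_1h_2$.

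For $c\in\Sigma_\lambda\setminus A$, write $u_c-A=zcz'$. Rearrange $h\,u_c\,h$ into $z\,h\,c\,(u_c)_A\,h\,z'$. A factorisation into words of the body has a border inside each copy of $h$. The factor between these borders is in $L(\lambda)\cap A^*cA^*$.

*Case 2: there is no such class.* Let $K$ be the body of $\lambda$. As $\lambda$ owns a pair, and the two letters of this pair differ, $K$ has a $\cdot$ or $\mid$ node outside its loops. Let $v$ be a highest such node, with children $v_1,v_2$ and alphabets $\Sigma_1,\Sigma_2$. Every pair in $\Sigma_2\times\Sigma_1$ is owned by $\lambda$, so no class intersects both $\Sigma_1$ and $\Sigma_2$. Only $\&$ and $?$ nodes lie between $v$ and $\lambda$, which gives:

> (†) If $z\in L(K)$ meets $v$, $z'-\Sigma_v=z-\Sigma_v$ and $z'_v\in L(v)$, then $z'\in L(K)$.

We first show that every letter $c\in\Sigma_v$ is a word of $L(v)$. By symmetry, let $c\in\Sigma_2$. Choose $d\in\Sigma_1$ and put $g=u_cu_d$, $B=[c]$, $D=[d]$ and $\rho=g-B-D$. Write $g_B=pcq$, and rearrange $gg$ into
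$$p\;g_D\;c\;g_D\;q\;g_B\;\rho\rho .$$
Its projection on $v$ is in $L(v)^*$ and has $c$ directly between two letters of $\Sigma_1$. So $c\in L(v_2)$. Moreover, $g_B\,(g-B)$ is in $L(\lambda)$, and its projection on $v$ begins with a letter of $\Sigma_2$. So if $v$ is a concatenation, $v_1$ is nullable. In either case $c\in L(v)$.

Each $u_c$ is prime, and hence in $L(K)$. It has at most one occurrence from $\Sigma_v$. Otherwise, an unmarked one could be deleted, by Corollary 1(b) and (†).

Fix $e\in\Sigma_2$ and $f\in\Sigma_1$, and let $z=u_e-\Sigma_v$. By (†), $ez$ and $fz$ are in $L(\lambda)$, and joining gives $efz\in L(\lambda)$. By (F3), $e\in L(K)$. By (†), every letter $c\in\Sigma_v$ is then in $L(K)$, so $ce\in L(\lambda)$.

Finally, let $c\in\Sigma_\lambda\setminus\Sigma_v$, and write $u_c-\Sigma_v=sct$. Either $u_c$ meets $v$, or $eu_c\in L(K)$ by Corollary 1(b). In both cases, (†) gives $sect,sfct\in L(\lambda)$. Joining and (F3) give $fct\in L(\lambda)$, and this word is in $L(K)$ by Corollary 1(b). By (†), $cet,cft\in L(\lambda)$. Joining and (F3) now give $ce\in L(\lambda)$.

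Thus $A=[e]$ and $h=e$ are as required. ∎

For each loop atom we fix such a class and call it the *main class*. The main class of a leaf atom is its singleton.

**Lemma 6.** Let $\lambda$ be a loop atom with main class $A$, and let $w\in X$ be admissible and meet $\lambda$.

(a) If $w$ meets $A$, then $w_\lambda\in L(\lambda)$ if and only if $w_A\in L(\lambda)$.

(b) Otherwise, $w_\lambda\in L(\lambda)$ if and only if every letter of $w_\lambda$ is in $L(\lambda)$.

(c) Suppose that $w\in P$ contains a letter $d\notin\Sigma_\lambda$, and that every subword of $w$ that is in $M$ and contains $d$ meets $\lambda$. Then $w$ meets $A$.

*Proof.* Consider (T2) with the context of Lemma 3(a) and the word $h$ of Lemma 5. For (a), let $j_0$ be a position of an $A$-letter. For (b), let it be any position of a letter of $\Sigma_\lambda$. Initially, $\mathrm{pad}(I)$ is admissible and in $M$, and the step preserves this.

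We claim that every position $j$ carrying a letter $b\in\Sigma_\lambda\setminus A$ ends up in $I$. The word $\sigma(b)$ exists by Lemma 5. The new pairs of $\mathrm{pad}(J)$ are of three kinds:

- pairs not involving a letter of $w[I]-\Sigma_\lambda$, which are in $E$ by Lemma 3(a);
- pairs of such a letter with $b$, which are pairs of $w$;
- pairs of such a letter with an $A$-letter, which up to classes occur in $\mathrm{pad}(I)$, because $h$ stands on both sides.

So $\mathrm{pad}(J)$ is admissible. By (F1), each $\sigma(c)_\lambda$ is in $L(\lambda)^*$. Hence $\mathrm{pad}(J)\in M$ by replacement, which proves the claim.

Whenever $\mathrm{pad}(I)$ is admissible, so is $\mathrm{plain}(I)$. The two examined triples are not violations for $\Gamma=A$ and $\Gamma'$ the class of the letter at $j$. By the first triple, $\mathrm{plain}(J)\in M$ implies $\mathrm{plain}(I)\in M$. If $w$ meets $A$, the second gives the converse.

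For the final $I$, replacement shows that $\mathrm{plain}(I)\in M$ if and only if $w_\lambda\in L(\lambda)$. For the initial $I$, we have $\mathrm{plain}(I)\in M$ if and only if $w[I]\in L(\lambda)$. This proves (a) and the forward direction of (b). The other direction holds because $L(\lambda)$ is closed under concatenation.

For (c), suppose that $w$ does not meet $A$. By (b), every letter of $w_\lambda$ is in $L(\lambda)$. Consider (T3) for $d$ and an occurrence $c$ of such a letter. By replacement, any other occurrence from $\Sigma_\lambda$ can be deleted. So $st$ does not meet $\lambda$, and $st\notin M$ by assumption. But $sht\in M$ by replacement, and $E$ relates $A$ and $[c]$ by Lemma 3(a). So $(sct,sht,st)$ is a violation, a contradiction. ∎

**Consistency.** We first check that the recursive calls receive valid inputs.

**Lemma 7.** A class that is not flat is the main class $A$ of a loop atom $\lambda$, and $M_A=L(\lambda)\cap A^+$. If the main class $A$ of a loop atom $\lambda$ is flat, then $A^+\subseteq L(\lambda)$.

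*Proof.* A leaf atom occurs at most once in a word of $P$, so its class is flat.

Let $\Gamma$ be a class in a loop atom $\lambda$ with main class $A$. Let $w'$ arise from $w\in P$ by deleting all $\Gamma$-letters except one $c$. By replacement, $w'\in M$ if and only if $w'_\lambda\in L(\lambda)$. If $\Gamma\ne A$, this holds by Lemma 6(a,b) applied to $w$ and $w'$, so $\Gamma$ is flat. If $\Gamma=A$, it holds exactly when $c\in L(\lambda)$. This gives the claim on flat main classes.

Let $A$ not be flat. The gathered word of (T0) is admissible, and it is in $M$ by Lemma 6(a) and replacement. Erasing classes preserves admissibility. By the same two facts, any other class of $\lambda$ can always be erased. Hence $x_Ay_A$ does not meet $\lambda$, and replacement gives $M_A=L(\lambda)\cap A^+$. ∎

As no loop atom has alphabet $\Sigma$, every recursive call has a smaller alphabet.

**Lemma 8.** $H\cap S=M\cap S$.

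*Proof.* We use induction on $|\Sigma|$. Each $S_\Gamma$ is closed under non-empty factors, so by Lemma 7 the induction hypothesis applies to the recursive calls.

A word of $M\cap S$ is a product of primes in $S\cap P$. These satisfy (H1) and (H2) by definition. They satisfy (H3) by Lemma 6(a), Lemma 7 and induction.

Conversely, $S$ is closed under factors and $M$ under products. So it suffices to show that a word $w\in S$ satisfying (H1)–(H3) is in $M$. This word is tame, and we verify condition 3 of Lemma 1.

*Projections.* Leaf atoms are trivial. Let $w$ meet a loop atom $\lambda$ with main class $A$. If $w$ meets $A$, then $w_A\in L(\lambda)$ by (H3), Lemma 7 and induction, and Lemma 6(a) applies.

Otherwise, let $c$ be any letter of $w_\lambda$. As $\chi_A(w)=0$, condition (H2) implies that some word of $P$ contains $c$ and does not meet $A$. By Lemma 6(b), $c\in L(\lambda)$. Hence $w_\lambda\in L(\lambda)$.

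*Needs.* For a non-nullable outer node $v$, define a set $T(v)$ of atoms. If $v$ is an atom, put $T(v)=\{v\}$. If $v$ is a choice, take the union over both children. Otherwise, take the set of one non-nullable child. Every word of $L(v)$ meets an atom of $T(v)$. Any two atoms of $T(v)$ have a choice as their lowest common ancestor, so a tame word meets at most one.

Let a letter $d$ of $w$ need $v$. By (F1) and (F2), every tame word of $M$ containing $d$ meets exactly one atom of $T(v)$. For a word of $P$, all its subwords in $M$ that contain $d$ meet the same atom. By Lemma 6(c), the word therefore meets the main class $A_\alpha$ of that atom $\alpha$; for a leaf atom this is trivial. Thus
$$\sum_{\alpha\in T(v)}\chi_{A_\alpha}=1$$
holds on all words of $P$ containing $d$. By (H2), it holds on $w$. So $w$ meets $v$. ∎

**Size and running time.** It remains to bound the resources.

**Lemma 9.** Fit runs in time polynomial in the total length of $S$. Its hypothesis has a description of $O(n^4)$ bits and can be evaluated in polynomial time without queries.

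*Proof.* The alphabets of the calls are distinct, and any two are nested or disjoint. So there are at most $2n$ calls. Passing from $S$ to $S_\Gamma$ increases neither the number of words nor their length.

A word has polynomially many peels. Each is computed in polynomial time, because every move shifts $f$ to the left. Each reduction step shortens the word. The while loop in step 2 of Phase 1 decreases $|z-\Delta|$ and adds at most $|g|$ letters each time.

Phase 1 restarts at most $n^2$ times. An offered word has length at most $4n+\max(2n,\max_{w\in P}|w|)$, so the maximum length in $P$ grows by $O(n^3)$ in total. Phase 2 restarts fewer than $n$ times. The set $W$ has polynomial size, because the number of operations is constant. All other steps enumerate a constant number of parameters from sets of polynomial size.

Each call stores its classes, the set $E$ and, for each letter, at most $n+1$ vectors of at most $n$ bits spanning the affine hull. This takes $O(n^3)$ bits. Evaluation is by dynamic programming over the calls and the projections of the factors of the input. ∎

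**Theorem 1.** SOIREs over $n$ letters are PAC learnable with membership queries from $O((n^4+\log(1/\delta))/\eta)$ examples. The running time is polynomial in $n$, $1/\eta$, $\log(1/\delta)$ and the length of the longest example.

*Proof.* For a target $r_0$, take a new letter $\#$ and let $r=(r_0\cdot\#)^+$. Queries to $M=L(r)$ are answered by splitting the word at each $\#$. Let $S$ consist of the non-empty factors of the words $w\#$, where $w$ ranges over the examples. Compute $H=\mathrm{Fit}(M,S)$, and accept $w$ if $w\#\in H$.

By Lemma 8, this hypothesis is correct on all examples. By Lemma 9, it is computed in polynomial time and belongs to a fixed family of $2^{O(n^4)}$ hypotheses. The probability that some member with error above $\eta$ is correct on $m$ examples is at most $2^{O(n^4)}e^{-\eta m}$ [7]. ∎

## 6 Lower Bounds

We now show that the queries cannot be dropped and that inclusive choice cannot be added, subject to standard assumptions. Both proofs are prediction-preserving reductions in the style of Pitt and Warmuth [23].

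**Without queries.** The ambiguity of nested loops is enough to evaluate formulas.

**Theorem 2.** If SOIREs are PAC learnable in polynomial time without queries, then so are Boolean formulas.

*Proof.* A formula of size $s$ is equivalent to an AND/OR formula over literals of depth $O(\log s)$ [24]. Take a complete binary tree of depth $O(\log s)$ with alternating gates and an OR gate at the root. At each leaf, attach a binary OR tree over all literals. Every formula of size $s$ is computed by this fixed tree after some leaves are *switched off*, that is, set to false.

For each gate or leaf $g$, we define an expression $R_g$ that depends only on the switches, and words $p_g,q_g$ that depend only on the assignment. Each gate and leaf uses fresh letters. With $N_g=L(R_g)^*$, we maintain two properties:

- $p_gq_g\in N_g$;
- $p_g$ and $q_g$ are both in $N_g$ if and only if $g$ is true.

*Leaf.* Use $(a?\cdot b?)\mid(a'\cdot b')$ if the leaf is on, and $(a\cdot b)\mid(a'\cdot b')$ if it is off. Let $(p,q)$ be $(a,b)$ if its literal is true, and $(a',b')$ otherwise.

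*AND.* Use $R_1^*\,\&\,R_2^*$, with $p=p_1p_2$ and $q=q_1q_2$. Here and at the leaves, both properties are immediate.

*OR.* With new letters $c$, $d$, $\langle$ and $\rangle$, use
$$R=R_1^*\;\&\;R_2^*\;\&\;c\;\&\;d?\;\&\;(\langle\,\cdot\,\rangle)^*,$$
$$p=c\,\langle d\,p_1\rangle\,\langle q_1p_2\rangle\,\langle q_2\,c\rangle\,d,\qquad q=c.$$
Splitting $pq$ after its first letter and before its last two gives three words of $L(R)$. Also $q\in L(R)$.

As $p$ has two occurrences of $c$, it is in $N_g$ exactly if it splits into two words of $L(R)$. The split must separate the two $c$'s, separate the two $d$'s, and lie outside the brackets. So it lies between $p_1$ and $q_1$, or between $p_2$ and $q_2$. The split between $p_i$ and $q_i$ is valid exactly if $p_i,q_i\in N_i$.

At the root, $p\in L(R^*)$ if and only if the formula is true. The SOIRE $R^*$ and the word $p$ have polynomial size. So mapping each assignment to its word $p$ turns a learner for SOIREs into one for formulas. ∎

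By Kearns and Valiant [16], such a learner would invert RSA, recognise quadratic residues and factor Blum integers in probabilistic polynomial time.

**With inclusive choice.** Process trees [18] have an operator $\vee$ with $L(r\vee s)=L(r)\cup L(s)\cup L(r\,\&\,s)$.

**Theorem 3.** If single-occurrence expressions over $\mid$, $\&$, $?$ and $\vee$ are PAC learnable in polynomial time with membership queries, then so are CNF formulas.

*Proof.* Let $\varphi$ have $k$ variables and non-empty clauses $C_1,\dots,C_m$. Give each literal $l$ a *pool* of $(m+1)t$ letters. Partition each pool uniformly at random into *blocks* $0,\dots,m$ of size $t$, and let $B_{l,j}$ be the interleaving of the letters of block $j$. The target is the interleaving of:

- $B_{x,0}\mid B_{\neg x,0}$ for each variable $x$;
- $\bigvee_{l\in C_j}B_{l,j}$ for each clause $C_j$;
- $B_{l,j}?$ for each clause $C_j$ and literal $l\notin C_j$.

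Each letter occurs once in this expression. An accepted word repeats no letter, and its letters form a union of blocks. A word that lists a union of pools is accepted exactly if the corresponding literals form a satisfying assignment.

We simulate the learner without using the partition. An assignment is encoded by listing the pools of its true literals. A query that is a permutation of such a word is answered by querying $\varphi$. Every other query is answered negatively.

An answer can be wrong only if the query meets some pool in a non-empty proper subset and its letters form a union of blocks. A fixed subset of $it$ letters of a pool, with $0<i\le m$, is a union of blocks with probability
$$\binom{m+1}{i}\Big/\binom{(m+1)t}{it}\;\le\;\binom{m+1}{i}^{1-t}\;\le\;2^{1-t}.$$

Stop the simulation at the learner's time bound $Q$, which is polynomial in $k$, $m$, $t$, $1/\eta$ and $1/\delta$. The simulated queries are independent of the partition. So the simulation differs from a true run with probability at most $Q\,2^{1-t}$. This is at most $\delta$ for a suitable $t=O(\log(km/(\eta\delta)))$. Composing the hypothesis with the encoding thus learns $\varphi$ with probability at least $1-2\delta$. ∎

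If one-way functions secure against polynomial-size circuits exist, then CNF formulas are learnable in polynomial time with membership queries only if they are so without them [4]. If local pseudorandom generators of arbitrary polynomial stretch exist, then they are not learnable in polynomial time without queries [10]. Under these two assumptions, process trees with inclusive choice cannot be learned efficiently with queries, even when they have no loops and no duplicate activities.

## 7 Conclusion

We showed that all SOIREs can be learned in polynomial time from random examples and membership queries. The learner uses the pairs seen in primes to isolate one iteration of a loop, finds a main class in each relevant inner loop, and describes the rest by order constraints and affine equations. Under standard assumptions, the result fails without queries and fails when inclusive choice is added.

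The degree of our polynomial is large and we have not tried to lower it, so the algorithm is not practical as stated. Our proof also leaves open whether the hypothesis can itself be a SOIRE, whether positive examples and queries suffice, and whether exact identification is possible with membership and equivalence queries. For process discovery, a natural next step is to treat loops with a separate redo part.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75(2) (1987)
2. Angluin, D., Aspnes, J., Eisenstat, S., Kontorovich, A.: On the learnability of shuffle ideals. JMLR 14 (2013)
3. Angluin, D., Hellerstein, L., Karpinski, M.: Learning read-once formulas with queries. J. ACM 40(1) (1993)
4. Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. 50(2) (1995)
5. Attias, I., Reyzin, L., Srebro, N., Vardi, G.: On the hardness of learning regular expressions. arXiv:2510.04834 (2025)
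6. Bex, G.J., Neven, F., Schwentick, T., Vansummeren, S.: Inference of concise regular expressions and DTDs. ACM Trans. Database Syst. 35(2) (2010)
7. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Inf. Process. Lett. 24(6) (1987)
8. Ciucanu, R., Staworko, S.: Learning schemas for unordered XML. arXiv:1307.6348 (2013)
9. Colazzo, D., Ghelli, G., Sartiani, C.: Efficient inclusion for a class of XML types with interleaving and counting. Inf. Syst. 34(7) (2009)
10. Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. COLT (2021)
11. Freydenberger, D.D., Kötzing, T.: Fast learning of restricted regular expressions and DTDs. Theory Comput. Syst. 57(4) (2015)
12. Gischer, J.L.: The equational theory of pomsets. Theor. Comput. Sci. 61 (1988)
13. van Heerdt, G., Kappé, T., Rot, J., Silva, A.: Learning pomset automata. FoSSaCS (2021)
14. Helmbold, D., Sloan, R., Warmuth, M.K.: Learning nested differences of intersection-closed concept classes. Mach. Learn. 5 (1990)
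15. Henry, L., Mousavi, M.R., Neele, T., Sammartino, M.: A detailed account of compositional automata learning through alphabet refinement. arXiv:2504.16624 (2025)
16. Kearns, M., Valiant, L.: Cryptographic limitations on learning Boolean formulae and finite automata. J. ACM 41(1) (1994)
17. Labbaf, F., Groote, J.F., Hojjat, H., Mousavi, M.R.: Compositional learning for interleaving parallel automata. FoSSaCS (2023)
18. Leemans, S.J.J., Fahland, D.: Information-preserving abstractions of event data in process mining. Knowl. Inf. Syst. 62 (2020)
19. Leemans, S.J.J., Fahland, D., van der Aalst, W.M.P.: Discovering block-structured process models from event logs – a constructive approach. Petri Nets (2013)
20. Li, Y., Chen, H., Zhang, X., Zhang, L.: An effective algorithm for learning single occurrence regular expressions with interleaving. arXiv:1906.02074 (2019)
21. Mousawi, S.M., San Pietro, P., Zilles, S.: Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820 (2026)
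22. Muscholl, A., Walukiewicz, I.: Active learning for sound negotiations. arXiv:2110.02783 (2021)
23. Pitt, L., Warmuth, M.K.: Prediction-preserving reducibility. J. Comput. Syst. Sci. 41(3) (1990)
24. Spira, P.M.: On time-hardware complexity tradeoffs for Boolean functions. Hawaii Int. Conf. on System Sciences (1971)
25. Ye, R., Zhuang, T., Wan, H., Du, J., Luo, W., Liang, P.: A noise-tolerant differentiable learning approach for single occurrence regular expression with interleaving. AAAI (2023)
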